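# Sharp Tail Conditions for the Geometric Representation of Data with Independent Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional theory of Distance-Weighted Discrimination (DWD) rests on each class forming an approximately regular simplex. Qiao et al. (2008) state this geometric representation for data with independent principal components, diffuse eigenvalues and bounded fourth moments of the observed variables. We show that it can fail under these conditions, even when the variables have bounded exponential moments of every order. We then determine how much more is needed, keeping the independence of the components. For fixed sample size, an additional tail bound on the variables guarantees the representation exactly when it is lighter than every Poisson tail along some sequence of levels. The same condition decides whether the known limits for the error and direction of weighted DWD are guaranteed. For tails of order $\exp(-t^\alpha)$, $\alpha>1$, we find the order of the worst-case variance of the squared norm for every normalized spectrum. We also give a necessary and sufficient condition on a growing sample size $n$. For sub-Gaussian variables with identity covariance in dimension $d$, it is $n\log d\,\log\log d=o(d)$.

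**Key Words and Phrases:** Distance-Weighted Discrimination; Geometric representation; High dimension, low sample size data; Infinite divisibility; Thin shell.

## 1 Introduction

Distance-Weighted Discrimination (Marron, Todd and Ahn 2007) is a linear classifier for high dimension, low sample size (HDLSS) data. Its analysis uses the *geometric representation* of Hall, Marron and Neeman (2005): as the dimension grows, a rescaled sample approaches the vertices of a regular simplex. Hall et al. assumed that the observed variables are mixing and have bounded fourth moments. Since mixing depends on an ordering of the variables, Ahn et al. (2007) proposed a condition on the covariance eigenvalues instead. A normal scale mixture due to John Kent shows that this is not enough (Jung and Marron 2009, Example 3.1).

Qiao, Zhang, Liu, Todd and Marron (2008) responded by requiring the standardized principal components, which they call *drivers*, to be independent. From the resulting representation they derived the limiting error and direction of weighted DWD. Their Assumption 1 bounds the fourth moments of the *observed variables*, while their proof uses such a bound for the *drivers*. With the second bound the representation is correct, and Jung and Marron (2009, Theorem 1) prove it for mixing drivers as well.

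The difference matters because the two bounds describe different things. The tails of the observed variables are often controlled by the way they are measured, as with genotypes or bounded intensities. The drivers are projections on unknown eigenvectors, which a small sample does not reveal. It is therefore natural to ask what must be assumed about the variables if the drivers are only assumed independent.

The later results known to us put their conditions on the drivers. Yata and Aoshima (2012) use the covariances of the squared drivers. Hashimoto, Volgushev and Zwiernik (2025) control the Gram matrix of a growing sample when the drivers have a bounded moment of some order above two. Sharp concentration bounds for the norm, such as those of Shen and Lv (2026), assume light tails of the independent components themselves. Without independence, even sub-Gaussian tails in every direction are insufficient (Nakayama 2026, Section 9.1).

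We give three answers to this question, each with a matching construction for every admissible spectrum.

1. For fixed $n$, under the assumptions of Qiao et al., the threshold is the Poisson tail $\exp(-ct\log t)$. At that threshold the representation can fail, and so can the conclusions about DWD.
2. For tails $\exp(-t^\alpha)$ with $\alpha>1$, an explicit sum over the eigenvalues gives the worst-case variance of the squared norm up to constants.
3. For the same tails, a growing sample is guaranteed to have the representation exactly when a specified number of leading components, polylogarithmic in $n$, explain a fraction $o(1/n)$ of the variance.

The positive results allow drivers whose squares are not uniformly integrable, so they do not follow from the moment conditions above. The value $t\log t$ has a classical source: a non-Gaussian infinitely divisible law cannot have tails lighter than Poisson (Sato 1999, Section 26). Our first threshold adapts that idea. The rates require a finite-dimensional bound on how many drivers can make large jumps.

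Section 2 sets up the model. Section 3 states the results and their consequences for DWD, Section 4 gives a numerical example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Data with Independent Drivers

A *model* in dimension $d$ is a random vector

$$\mathbf x=(x_1,\dots,x_d)^T=\sum_{s=1}^d\sqrt{\lambda_s}\,z_s\mathbf v_s. \tag{1}$$

Here $\lambda_1\ge\dots\ge\lambda_d>0$, the vectors $\mathbf v_s=(v_{1s},\dots,v_{ds})^T$ are orthonormal, and the drivers $z_s$ are independent with mean 0 and variance 1. All of these may depend on $d$. Put

$$\ell_s=\frac{\lambda_s}{d},\qquad \sigma_d^2=\sum_s\ell_s,\qquad \epsilon_d=\sigma_d^{-4}\sum_s\ell_s^2,\qquad R=\frac{\|\mathbf x\|^2}{d}.$$

The following conditions are those of Qiao et al. (2008), with a positive limit for the average eigenvalue. References to their theorems follow the 2008 manuscript.

**Assumption 1** *The sequence of models satisfies*

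- *(i) $Ex_j^4\le M$ for all $j$ and $d$, for some constant $M$;*
- *(ii) $\sigma_d^2\to\sigma^2\in(0,\infty)$ and $\epsilon_d\to0$.*

Since $\ell_1^2\le\sigma_d^4\epsilon_d\le\sigma_d^2\ell_1$, the condition $\epsilon_d\to0$ in (ii) is equivalent to $\ell_1\to0$.

Independent copies $\mathbf x_1,\dots,\mathbf x_n$ of $\mathbf x$ have the *geometric representation* if

$$\max_{i,k\le n}\left|d^{-1}\mathbf x_i^T\mathbf x_k-\sigma_d^2\,I[i=k]\right|\to0\quad\text{in probability, as }d\to\infty. \tag{2}$$

An off-diagonal entry has variance $\sum_s\ell_s^2$. For fixed $n$ and under (ii), (2) is therefore equivalent to $R-\sigma_d^2\to0$ in probability.

## 3 HDLSS Asymptotics under Conditions on the Observed Variables

### 3.1 Possible Limits of the Squared Radius

**THEOREM 1** *Fix eigenvalues satisfying Assumption 1(ii). A probability law $F$ is the limiting distribution of $R$, for some sequence of models with these eigenvalues satisfying Assumption 1, if and only if $F$ is infinitely divisible on $[0,\infty)$ with mean $\sigma^2$ and finite variance. Moreover, there is such a sequence with*

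$$R\sim\mathrm{Poisson}(\sigma_d^2)\qquad\text{and}\qquad\max_j|x_j|\le\sqrt2\,R. \tag{3}$$

We call (3) the *Poisson model*. Its variables have uniformly bounded exponential moments of every order, yet (2) fails. Thus independence removes the two-point limit in Kent's example but leaves Poisson and gamma limits, among others. The eigenvalues are arbitrary, so no stronger sphericity condition helps. They may also be distinct, in which case the drivers are determined up to sign.

### 3.2 The Tail Threshold

Let $T:[1,\infty)\to[0,1]$ be nonincreasing. A sequence of models has *tails of type $T$* if there is a constant $K$ such that $P(|x_j|>Kt)\le T(t)$ for all $t\ge1$, $j$ and $d$. We use the convention $\log(1/0)=\infty$.

**THEOREM 2** *Fix $n$, $T$ and eigenvalues satisfying Assumption 1(ii). The representation (2) holds for every sequence of models that has these eigenvalues, satisfies Assumption 1 and has tails of type $T$, if and only if*

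$$\limsup_{t\to\infty}\frac{\log(1/T(t))}{t\log t}=\infty. \tag{4}$$

Bounded and sub-Gaussian variables are therefore sufficient, while sub-exponential variables are not.

When the drivers have bounded fourth moments, pairwise independence is enough for (2). Theorem 2 has no such extension.

**PROPOSITION 1** *For every fixed $k\ge2$ there are vectors of the form (1), defined for all large $d$, whose drivers are only $k$-wise independent, whose covariance is the identity and whose variables are uniformly bounded, and for which (2) fails with $n=1$.*

### 3.3 The Rate of Convergence

For quantitative results we use the following tail condition, with $1<\alpha\le\infty$ and $1/\infty=0$.

**Assumption 2** *For every $j$, $E\exp(|x_j/K|^\alpha)\le2$. When $\alpha=\infty$, this means $|x_j|\le K$ almost surely.*

Scale the data so that $\sigma_d^2\le1$, and define

$$L_s=\log\frac e{\ell_s},\qquad W_\alpha=\sum_{s=1}^d\frac{\ell_s\,L_s^{2/\alpha}}{s^{2-2/\alpha}}. \tag{5}$$

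**THEOREM 3** *Let $1<\alpha\le\infty$. The following hold for every $d$ and every spectrum with $\sigma_d^2\le1$.*

1. *Every model with this spectrum satisfying Assumption 2 has $\mathrm{Var}(R)\le CW_\alpha$, where $C$ depends only on $\alpha$ and $K$.*
2. *Some model with this spectrum satisfies Assumption 2 with $K=K_\alpha$ and has $\mathrm{Var}(R)\ge c_\alpha W_\alpha$. The constants $K_\alpha$ and $c_\alpha>0$ depend only on $\alpha$.*

Bounded fourth moments of the drivers would give $\mathrm{Var}(R)=O(\epsilon_d)$. The next result gives the best bound in terms of $\epsilon_d$ under Assumption 2.

**COROLLARY 1** *Fix $1<\alpha\le\infty$ and $K\ge K_\alpha$. Consider all models, in all dimensions, that satisfy Assumption 2 and have $\sigma_d^2=1$ and $\epsilon_d\le\epsilon$. As $\epsilon\to0$,*

$$\sup\mathrm{Var}(R)\asymp\begin{cases}\epsilon^{2-2/\alpha}\log^{2/\alpha}(1/\epsilon),&1<\alpha<4/3,\\ \epsilon^{1/2}\log^2(1/\epsilon),&\alpha=4/3,\\ \epsilon^{1/2}\log^{2/\alpha}(1/\epsilon),&4/3<\alpha\le\infty.\end{cases}$$

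Below $\alpha=4/3$ a flat spectrum is least favorable. Above it, a spectrum with one spike is least favorable.

### 3.4 Growing Samples

For $L\ge1$ define

$$m_\alpha(L)=\begin{cases}L^{1/(\alpha-1)},&1<\alpha<2,\\ L\log(eL),&\alpha=2,\\ L^{2/\alpha},&2<\alpha\le\infty,\end{cases}$$

and set $\ell_s=0$ for $s>d$.

**THEOREM 4** *Fix $1<\alpha\le\infty$, sample sizes $n=n_d\ge1$, and eigenvalues with $\sigma_d^2=1$ and $\epsilon_d\to0$. The representation (2) holds for every sequence of models that has these eigenvalues and satisfies Assumption 2 with some $K$ independent of $d$, if and only if*

$$n\sum_{s\le m_\alpha(\log(en))}\ell_s\to0. \tag{6}$$

For bounded variables, (6) says that $n\lambda_1=o(d)$. Table 1 specializes Theorems 3 and 4 to identity covariance.

| Tails of the variables | Worst-case order of $\mathrm{Var}\Vert\mathbf x\Vert^2$ | (2) is guaranteed exactly when |
|---|---|---|
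| $1<\alpha<2$ | $(d\log d)^{2/\alpha}$ | $n(\log d)^{1/(\alpha-1)}=o(d)$ |
| $\alpha=2$ | $d\log^2d$ | $n\log d\,\log\log d=o(d)$ |
| $2<\alpha<\infty$ | $d(\log d)^{2/\alpha}$ | $n(\log d)^{2/\alpha}=o(d)$ |
| bounded | $d$ | $n=o(d)$ |

Table 1: Sharp rates for independent drivers with identity covariance.

### 3.5 Consequences for the DWD Intercept and Direction

Take independent samples of fixed sizes $n_+$ and $n_-$ from two classes, with labels $y_i=\pm1$. Each class is a translate of a model satisfying Assumption 1. The average eigenvalues tend to $\sigma^2$ and $\tau^2$, and

$$d^{-1}\|E\mathbf x^+-E\mathbf x^-\|^2\to\mu^2\in(0,\infty).$$

Fix weights $w_\pm>0$ and a penalty $C_0>0$. Weighted DWD minimizes $\sum_iw_{y_i}V(y_i(\mathbf x_i^T\omega+b))$ over $\|\omega\|=1$ and $b\in\mathbb R$. The loss is $V(u)=1/u$ for $u\ge C_0^{-1/2}$ and $V(u)=2\sqrt{C_0}-C_0u$ otherwise. Let $q=(w_+n_+/(w_-n_-))^{1/2}$, and for $r_+,r_-\ge0$ put

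$$g_\pm(r_+,r_-)=q^{\pm1}\Big(\mu^2+\frac{r_\mp}{n_\mp}\Big)-\frac{r_\pm}{n_\pm},\qquad \varphi(r_+,r_-)=\arctan\sqrt{\frac{r_+/n_++r_-/n_-}{\mu^2}}.$$

**THEOREM 5** *In this setting, fix the class means, the eigenvalues of both classes and a tail function $T$.*

1. *Suppose that (4) holds and both centered classes have tails of type $T$. The probability of misclassifying a new point from class $\pm$ tends to 0 if $g_\pm(\sigma^2,\tau^2)>0$, and to 1 if $g_\pm(\sigma^2,\tau^2)<0$. The angle between $\omega$ and $E\mathbf x^+-E\mathbf x^-$ tends in probability to $\varphi(\sigma^2,\tau^2)$.*
2. *Suppose that (4) fails. Then there are classes satisfying Assumption 1, with tails of type $T$ after centering, for which both misclassification probabilities are eventually bounded away from 0 and 1, and the angle does not converge in probability to a constant.*

The limits in part 1 are those of Theorems 4 and 5 of Qiao et al. (2008), now obtained from conditions on the observed variables. Part 2 shows that (4) cannot be weakened, however large $\mu$ is and whichever fixed weights are used.

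## 4 Numerical Example

Take two Poisson models with identity covariance, $n_+=n_-=1$ and equal weights. The simplex formula predicts limiting error 0 for every $\mu>0$. For noninteger $\mu^2$, the proof of Theorem 5 shows that the true limit for each class is $P(N_1-N_2>\mu^2)$, where $N_1$ and $N_2$ are independent Poisson(1) variables. Table 2 evaluates this expression.

| $\mu^2$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|
| Limiting error | 34.6% | 13.0% | 3.7% | 0.8% |

Table 2: Limiting DWD error in the Poisson model.

## 5 Conclusion

When the principal components are independent, the geometric representation can be guaranteed through the spectrum and the tails of the observed variables. No moment bound of fixed order suffices, and the dividing line is the Poisson tail. For tails $\exp(-t^\alpha)$ with $\alpha>1$, we have found the worst-case variance and the admissible sample sizes for every normalized spectrum. The result for growing samples concerns the entries of the Gram matrix. We have not treated convergence in operator norm, and our statements about DWD are for fixed sample sizes.

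## Appendix

Write $Y_s=\ell_sz_s^2$ and $\xi_{js}=\sqrt{\lambda_s}\,v_{js}z_s$. Then

$$R=\sum_sY_s,\qquad x_j=\sum_s\xi_{js},\qquad Y_s=\frac1d\sum_j\xi_{js}^2,\qquad EY_s=\ell_s. \tag{7}$$

To construct a model, we specify a basis and independent variables $Y_s\ge0$ with means $\ell_s$. We then set $z_s=\varepsilon_s\sqrt{Y_s/\ell_s}$, where the $\varepsilon_s$ are independent uniform signs. We often use the orthonormal Hartley basis

$$v_{js}=d^{-1/2}\{\cos(2\pi js/d)+\sin(2\pi js/d)\},$$

for which $|\xi_{js}|\le\sqrt{2Y_s}$.

### Proof of Theorem 1

Under Assumption 1, $\max_sP(Y_s>\eta)\le\ell_1/\eta\to0$ for every $\eta>0$. By Khinchine's theorem, a limit law of row sums of independent, uniformly asymptotically negligible variables is infinitely divisible (Petrov 1995, Chapter 3). Also $ER^2\le d^{-1}\sum_jEx_j^4\le M$. Any limit law therefore has finite variance and, by uniform integrability, mean $\sigma^2$.

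Conversely, given $F$, take a subordinator $(\Theta_t)$ with $\Theta_{\sigma^2}\sim F$, so that $E\Theta_t=t$. Use the Hartley basis and independent $Y_s\sim\Theta_{\ell_s}$. Then $R\sim\Theta_{\sigma_d^2}$, which converges in law to $F$ and has bounded second moment. Averaging first over the signs gives

$$Ex_j^4\le3E\Big(\sum_s\xi_{js}^2\Big)^2\le12\,ER^2,$$

so Assumption 1 holds. If $\Theta$ is a Poisson process, the $Y_s$ are integers, and $|x_j|\le\sum_s\sqrt{2Y_s}\le\sqrt2R$. ∎

### Proof of Theorem 2

*Necessity.* If (4) fails, monotonicity of $T$ gives a constant $C$ with $T(t)\ge(et)^{-Ct}$ for all $t\ge1$. Choose $K$ with $K/\sqrt2\ge\max(C,e^2\sup_d\sigma_d^2)$, and put $u=Kt/\sqrt2$. In the Poisson model,

$$P(|x_j|>Kt)\le P(R\ge u)\le(e\sigma_d^2/u)^u\le(et)^{-Ct}.$$

This model has tails of type $T$ and violates (2).

*Sufficiency.* Fix $\eta,a>0$ and let $B_s=\{Y_s>\eta\}$. We first show that

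$$\max_j\sum_sP(B_s,\ |\xi_{js}|>a)\to0. \tag{8}$$

Suppose not. Pass to a subsequence and, if necessary, replace $\mathbf x$ by $-\mathbf x$. There are then indices $j=j(d)$ and a constant $c\in(0,1/4]$ such that the independent events $E_s=B_s\cap\{\xi_{js}>a\}$ have probabilities $p_s$ with $\sum_sp_s\ge c$. Since $\max_sp_s\le\ell_1/\eta\to0$, for large $d$ there is a set $G$ with $c\le\sum_{s\in G}p_s\le2c$.

Fix $k$. For $I\subset G$ with $|I|=k$, let $F_I$ be the event that

- $E_s$ occurs for every $s\in I$;
- $E_s$ occurs for no $s\in G\setminus I$;
- $\sum_{s\notin I}\xi_{js}\ge-2M^{1/4}$.

The last two requirements are jointly independent of the first. The second fails with probability at most $1/2$. The third fails with probability at most $1/4$, because the sum has variance at most $\sqrt M$. The events $F_I$ are disjoint, so for large $d$,

$$P(x_j>ka-2M^{1/4})\ge\frac14\sum_{I}\prod_{s\in I}p_s\ge\frac{(c-k\max_sp_s)^k}{4\,k!}.$$

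Given $t\ge1$, choose $k=\lceil(Kt+2M^{1/4})/a\rceil$ and let $d\to\infty$. This yields $T(t)\ge c^k/(4\,k!)$. Hence $\log(1/T(t))=O(t\log t)$, contrary to (4). This proves (8).

Next, expansion of the fourth power gives $\sum_sE\xi_{js}^4\le Ex_j^4\le M$. Use (7), split according to whether $|\xi_{js}|\le a$, and apply the Cauchy–Schwarz inequality:

$$\sum_sE[Y_s;B_s]\le\frac{a^2\sigma_d^2}{\eta}+\Big(M\max_j\sum_sP(B_s,\ |\xi_{js}|>a)\Big)^{1/2}.$$

Letting $d\to\infty$ and then $a\to0$ shows that the left side tends to 0. The sum $\sum_sY_sI[Y_s\le\eta]$ has variance at most $\eta\sigma_d^2$. Therefore $\limsup_dE|R-\sigma_d^2|\le\sigma\sqrt\eta$, and $\eta$ is arbitrary. ∎

### Proof of Proposition 1

Let $(u)_i=u(u-1)\cdots(u-i+1)$ and $f(u)=((u)_1,\dots,(u)_k)$. Under the Poisson(1) law, $f$ has mean $(1,\dots,1)$. This point is interior to the convex hull of $\{f(0),f(1),\dots\}$. Otherwise a separating hyperplane would give a nonzero polynomial that is nonnegative on $\{0,1,\dots\}$ and has nonpositive Poisson mean, which is impossible. The point is then interior to the hull of $\{f(0),\dots,f(J_0)\}$ for some finite $J_0$.

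Since $(d)_i/d^i\to1$, for large $d$ there is a variable $J$ on $\{0,\dots,J_0\}$ with $E(J)_i=(d)_i/d^i$ for $i\le k$. Let $(Y_s)$ be the indicator vector of a uniformly chosen subset of size $J$. Any $i\le k$ given indices all belong to the subset with probability $d^{-i}$. Thus the $Y_s$ are $k$-wise independent Bernoulli$(1/d)$ variables.

With independent signs and the Hartley basis, the covariance is the identity and $|x_j|\le\sqrt2J_0$. The variable $R=J$ is uniformly bounded and has variance $1-1/d$, so (2) fails. ∎

### Three Lemmas

From here through the proof of Theorem 4, $\sigma_d^2\le1$. In particular, $\ell_s\le1/s$ and $1\le L_1\le L_2\le\cdots$. Define $\beta\in[1,\infty)$ by $1/\alpha+1/\beta=1$, and put

$$H_k=\sum_{i\le k}i^{-2/\beta}.$$

Thus $H_k$ is of order $k^{1-2/\beta}$, $\log(ek)$ or 1, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Constants $C$ may change between lines, but never depend on $d$ or the spectrum.

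Choose quantiles $A_s\ge0$ such that

$$P(Y_s>A_s)\le\ell_s^4\le P(Y_s\ge A_s).$$

The first lemma limits how many of these can be large. It recovers information about summands from their sum, in the spirit of Latała (1997).

**LEMMA 1** *Under Assumption 2, if $|I|=k\ge1$ and $L_s\le L$ for all $s\in I$, then $\sum_{s\in I}A_s\le64K^2L^{2/\alpha}H_k$.*

*Proof.* Young's inequality gives $\log Ee^{\pm\theta x_j}\le\log2+(K\theta)^\beta$ for $\theta>0$. This also holds for $\alpha=\infty$. Put $a_{js}=|v_{js}|\sqrt{dA_s}$. Both $Ee^{\theta\xi_{js}}$ and $Ee^{-\theta\xi_{js}}$ are at least 1, so

$$Ee^{\theta\xi_{js}}\,Ee^{-\theta\xi_{js}}\ge E\cosh(\theta\xi_{js})\ge\tfrac12\ell_s^4e^{\theta a_{js}}\ge e^{\theta a_{js}-4L_s}.$$

For any $I'\subset I$ of size $i\ge1$, independence now gives

$$\theta\sum_{s\in I'}a_{js}\le4iL+2\log2+2(K\theta)^\beta.$$

Taking $(K\theta)^\beta=iL$ yields $\sum_{s\in I'}a_{js}\le8K(iL)^{1/\alpha}$. The $i$th largest of the numbers $a_{js}$, $s\in I$, is therefore at most $8KL^{1/\alpha}i^{-1/\beta}$. Square, sum over $i$ and average over $j$, using $d^{-1}\sum_ja_{js}^2=A_s$. ∎

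The other two lemmas supply eigenvectors for the lower bounds. Let $D$ be the largest power of two not exceeding $d$, and let $N\le D$ be a power of two. Divide $\{1,\dots,D\}$ into $N$ consecutive cells of equal size. Let $\mathbf c_1,\dots,\mathbf c_N$ be their indicator vectors, normalized to unit length.

**LEMMA 2** *The orthogonal complement of $\mathbf c_1,\dots,\mathbf c_N$ has an orthonormal basis $\mathbf v_{N+1},\dots,\mathbf v_d$ with $\sum_{s>N}\sqrt{\lambda_s}\,|v_{js}|\le7$ for every $j$.*

*Proof.* The Haar vector of a dyadic interval of length $b\ge2$ equals $b^{-1/2}$ on its first half, $-b^{-1/2}$ on its second half and 0 elsewhere. Take the Haar vectors of all such intervals contained in cells, together with the coordinate vectors with indices above $D$. They form an orthonormal basis of the complement. At each coordinate their absolute values sum to at most $1+\sqrt2$.

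It remains to assign these vectors to eigenvalues. For $s>N$ with $\lambda_s\ge4$, let $b_s$ be the power of two in $(\lambda_s/4,\lambda_s/2]$. These lengths are nonincreasing and sum to at most $d/2<D$. Since $\lambda_s\le d/s$, they satisfy $2\le b_s<D/N$. Consecutive intervals of these lengths, starting at coordinate 1, are therefore disjoint, dyadic and contained in cells.

Assign their Haar vectors to these indices $s$. Together they contribute at most 2 at any coordinate. Assign the other vectors arbitrarily. Their eigenvalues are below 4, so they contribute at most $2(1+\sqrt2)<5$. ∎

**LEMMA 3** *For $N=2^\nu$ there is an orthogonal $N\times N$ matrix $O$ in which any $k\ge1$ entries of one row have absolute values summing to at most $C_\alpha k^{1/\alpha}H_N^{-1/2}$.*

*Proof.* For $\alpha>2$ or $N=1$, take the identity. For $\alpha<2$, take a normalized Hadamard matrix and use $kN^{-1/2}\le k^{1/\alpha}N^{1/\beta-1/2}$.

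For $\alpha=2$ we use the anticommuting matrices of Jordan and Wigner (1928). Let

$$U_1=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad U_2=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\quad \Gamma_l=U_1^{\otimes(l-1)}\otimes U_2\otimes I_2^{\otimes(\nu-l)}.$$

Since $U_1^2=U_2^2=I_2$ and $U_1U_2=-U_2U_1$, the matrices $\Gamma_1,\dots,\Gamma_\nu$ are symmetric, square to the identity and anticommute. Hence $O=\nu^{-1/2}\sum_l\Gamma_l$ is orthogonal.

Each row of $\Gamma_l$ has $2^l$ nonzero entries, all of absolute value $2^{-l/2}$. The required sum is thus at most

$$\nu^{-1/2}\sum_l\min(k,2^l)2^{-l/2}\le C\sqrt{k/\nu}.$$

Finally, $H_N\le2\nu$. ∎

### Proof of Theorem 3

*Upper bound.* By (7) and Jensen's inequality, $EY_s^4\le\max_jE\xi_{js}^8\le\max_jEx_j^8\le C$. Splitting at $A_s$ gives

$$EY_s^2\le\ell_sA_s+(EY_s^4)^{1/2}P(Y_s>A_s)^{1/2}\le\ell_sA_s+C\ell_s^2.$$

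We have $\sum_s\ell_s^2\le\ell_1\le W_\alpha$. For the other term, apply Lemma 1 to the sets $\{s:\ell_s>u\}$:

$$\sum_s\ell_sA_s=\int_0^{\ell_1}\sum_{s:\ell_s>u}A_s\,du\le C\sum_ss^{-2/\beta}\int_0^{\ell_s}\log^{2/\alpha}(e/u)\,du.$$

The last integral equals $\ell_s\int_0^\infty(L_s+y)^{2/\alpha}e^{-y}dy$, which is at most $5\ell_sL_s^{2/\alpha}$. Hence $\mathrm{Var}(R)\le\sum_sEY_s^2\le CW_\alpha$.

*Lower bound for $\alpha>2$.* Use Lemma 2 with $N=1$ and $\mathbf v_1=\mathbf c_1$. Set $Y_s=\ell_s$ for $s>1$. Let $Y_1$ equal $2L_1^{2/\alpha}$ with probability $p=\ell_1/(2L_1^{2/\alpha})\le1/2$, and 0 otherwise. Then

$$|x_j|\le7+2L_1^{1/\alpha}I[Y_1>0],\qquad pe^{L_1}\le e/2.$$

So Assumption 2 holds with a constant depending only on $\alpha$. Also $\mathrm{Var}(R)=2\ell_1L_1^{2/\alpha}(1-p)\ge\ell_1L_1^{2/\alpha}$. The function $u\log^{2/\alpha}(e/u)$ is increasing on $(0,1]$, so

$$W_\alpha\le\ell_1L_1^{2/\alpha}H_d\le C\,\mathrm{Var}(R).$$

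*Lower bound for $\alpha\le2$.* Use the Hartley basis. If $\alpha<2$, let $\mathcal S=\{1,\dots,d\}$ and $\gamma=1-2/\beta$. If $\alpha=2$, let $\mathcal S=\{s\le d:s\le\ell_1^{-1/2}\}$ and $\gamma=1/2$. For $s\notin\mathcal S$, set $Y_s=\ell_s$. For $s\in\mathcal S$, put $b_s=s^{-1/\beta}L_s^{1/\alpha}$, and let $Y_s$ equal $2b_s^2$ with probability $p_s$ and 0 otherwise, where

$$p_s=\frac{\ell_s}{2b_s^2}\le\frac12\ell_s^\gamma\le2e^{-\gamma L_s}.$$

To verify Assumption 2, fix $\theta\ge1$ and let $\kappa_s=\log Ee^{\theta\xi_{js}/2}$. For $s\in\mathcal S$ we have $|\xi_{js}|\le2b_s$, and hence $\kappa_s\le\min(\theta b_s,\,p_se^{\theta b_s})$. The indices are covered by three groups.

(a) Let $I=\{s\in\mathcal S:\theta b_s\ge\gamma L_s/2\}$. If it is nonempty, list it as $s_1<\dots<s_k$. The sequence $i^{-1/\beta}$ decreases and $L_{s_i}$ is nondecreasing. Chebyshev's sum inequality and concavity give

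$$\sum_{s\in I}b_s\le\sum_{i\le k}i^{-1/\beta}L_{s_i}^{1/\alpha}\le\alpha\Big(\sum_{s\in I}L_s\Big)^{1/\alpha}\le\alpha\Big(\frac{2\theta}\gamma\sum_{s\in I}b_s\Big)^{1/\alpha}.$$

Thus $\sum_{s\in I}b_s\le C\theta^{\beta-1}$, and $\sum_{s\in I}\kappa_s\le C\theta^\beta$.

(b) If $s\in\mathcal S\setminus I$ and $\theta b_s>1$, then $\kappa_s\le2e^{-\gamma L_s/2}$ and $L_s>(s/\theta^\beta)^{\alpha-1}$. These indices contribute at most

$$2\int_0^\infty\exp\{-\tfrac\gamma2(u/\theta^\beta)^{\alpha-1}\}\,du=C\theta^\beta.$$

(c) For every remaining index, either $|\theta\xi_{js}/2|\le1$ or $\xi_{js}$ is a constant times a random sign. Since $E\xi_{js}^2\le2\ell_s$, both cases give $\kappa_s\le\theta^2\ell_s$. The total is at most $\theta^2\le\theta^\beta$.

By symmetry, $\log Ee^{\pm\theta x_j/2}\le C\theta^\beta$ for all $\theta\ge1$. Chernoff's bound gives $P(|x_j|>t)\le2e^{-t^\alpha/C}$ for $t\ge C$, which implies Assumption 2 with some $K_\alpha$.

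As $p_s\le1/2$, we have $\mathrm{Var}(R)\ge\sum_{s\in\mathcal S}\ell_sb_s^2$. This sum equals $W_\alpha$ when $\alpha<2$.

For $\alpha=2$, put $h_s=\ell_sL_s$, with $h_s=0$ for $s>d$, and let $N=\lfloor\ell_1^{-1/2}\rfloor$. The sequence $h_s$ is nonincreasing and $h_s\le s^{-1}\log(es)$. Since $(2N)^4\ge\ell_1^{-2}$,

$$\sum_{s>N}\frac{h_s}s\le h_N\log(16N^3)+C\sum_{s>(2N)^4}s^{-3/2}\le C\sum_{s\le N}\frac{h_s}s+C\ell_1.$$

Because $\ell_1\le h_1$, it follows that $W_2\le C\sum_{s\le N}h_s/s\le C\,\mathrm{Var}(R)$. ∎

### Proof of Corollary 1

If $\ell_s\le u$, then $\ell_sL_s^{2/\alpha}\le C\ell_s^{1-1/(2\beta)}\le Cu^{1/(2\beta)}s^{-1+1/\beta}$. Therefore

$$\sum_{s:\ell_s\le u}\ell_sL_s^{2/\alpha}s^{-2/\beta}\le Cu^{1/(2\beta)}. \tag{9}$$

Let $L=\log(e/\epsilon)$. Apply (9) with $u=\epsilon^{2\beta}$. For the other indices, $L_s\le2\beta L$. Splitting their sum at $s=1/\epsilon$ and using the Cauchy–Schwarz inequality gives

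$$W_\alpha\le C\epsilon+CL^{2/\alpha}\Big\{\epsilon^{1/2}\Big(\sum_{s\le1/\epsilon}s^{-4/\beta}\Big)^{1/2}+\epsilon^{2/\beta}\Big\}.$$

Since $\beta=4$ corresponds to $\alpha=4/3$, this gives the three upper bounds.

For $\alpha<4/3$, the bound is attained in order by identity covariance with $d=\lceil1/\epsilon\rceil$. For $\alpha>4/3$, take $\ell_1=\sqrt\epsilon/2$. For $\alpha=4/3$, take $\ell_s=\frac12\sqrt{\epsilon/(sL)}$ for $s\le1/\epsilon$. In the last two cases the specified values sum to at most 1, their squares sum to at most $\epsilon/4$, and their contribution to (5) has the required order. Complete the spectrum with sufficiently many small equal values. Theorem 3 finishes the proof. ∎

### Proof of Theorem 4

Write $m=m_\alpha$ and $\pi=\sum_{s\le m(L_1)}\ell_s$, so that $\pi\ge\ell_1$. The function $m$ is nondecreasing and $m(2L)\le Cm(L)$. Because the $\ell_s$ are nonincreasing, multiplying the upper limit of such a sum by a constant changes it by at most a constant factor.

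We first show that (6) is equivalent to $n\pi\to0$. If $n\pi\to0$, then $n\ell_1\to0$, so eventually $\log(en)\le L_1$ and (6) follows. Conversely, assume (6). When $L_1\le2\log(en)$, the quantity $n\pi$ is at most a constant times the expression in (6). Otherwise $n\le\ell_1^{-1/2}$, and $n\pi\le\ell_1^{1/2}m(L_1)\to0$.

*Sufficiency.* We use the Fuk–Nagaev inequality (Fuk and Nagaev 1971; Petrov 1995, Chapter 2). For independent centered variables $\zeta_s$ with total variance $v$, and for $\delta,y>0$,

$$P\Big(\Big|\sum_s\zeta_s\Big|\ge\delta\Big)\le\sum_sP(|\zeta_s|\ge y)+2\Big(\frac{ev}{\delta y}\Big)^{\delta/y}. \tag{10}$$

Fix $\delta>0$. Put $y=\delta/(2\beta)$, $\eta=y/2$ and $\mathcal B=\{s:A_s>\eta\}$. Constants may now depend on $\delta$.

Let $k(u)$ count the indices $s\in\mathcal B$ with $\ell_s>u$. Lemma 1 gives $\eta k(u)\le C\log^{2/\alpha}(e/u)H_{k(u)}$. In each of the three ranges of $\alpha$, this implies $k(u)\le Cm(\log(e/u))$. For $u\ge\ell_1^2$, it follows that $k(u)$ is at most the number of indices $s\le Cm(L_1)$ with $\ell_s>u$. For smaller $u$, we use $k(u)\le Cu^{-1/2}$. Hence

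$$\sum_{s\in\mathcal B}\ell_s=\int_0^{\ell_1}k(u)\,du\le C\ell_1+\sum_{s\le Cm(L_1)}\ell_s\le C\pi. \tag{11}$$

For a diagonal entry, take $\zeta_s=Y_s-\ell_s$. Theorem 3 and (9) give $v\le C\ell_1^{1/(2\beta)}$. Once $\ell_1<y$, the event $|\zeta_s|\ge y$ implies $Y_s>\eta$. This has probability at most $\ell_s/\eta$ for $s\in\mathcal B$, and at most $\ell_s^4$ otherwise. By (10) and (11),

$$P(|R-1|\ge\delta)\le C\pi.$$

For an off-diagonal entry, take $\zeta_s=\ell_sz_sz_s'$, where primes denote an independent copy. Now $v\le\ell_1$ and $|\zeta_s|=\sqrt{Y_sY_s'}$. Thus $P(|\zeta_s|\ge y)$ is at most $\ell_s^2/y^2$ for $s\in\mathcal B$, and at most $2\ell_s^4$ otherwise. Since $2\beta\ge2$,

$$P(|\mathbf x^T\mathbf x'|/d\ge\delta)\le C\pi^2.$$

The maximum in (2) therefore exceeds $\delta$ with probability at most $C(n\pi+n^2\pi^2)\to0$.

*Necessity.* Let $N$ be the largest power of two not exceeding $m(L_1)$. Then $N\sqrt{\ell_1}\to0$. Since $d\ge1/\ell_1$, we have $N\le D$ for large $d$. In the finitely many other dimensions, use any bounded model. The definition of $m$ gives, in each range of $\alpha$,

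$$N/H_N\le CL_1^{2/\alpha}.$$

For $s\le N$, take $\mathbf v_s=\sum_iO_{is}\mathbf c_i$, with $O$ from Lemma 3, and let $Y_s$ be Bernoulli$(\ell_s)$. For $s>N$, take the vectors of Lemma 2 and $Y_s=\ell_s$. Put $J=\sum_{s\le N}Y_s$.

If $j$ lies in cell $i$ and $s\le N$, then $|\xi_{js}|\le\sqrt{2N}\,|O_{is}|Y_s$. These terms vanish for $j>D$. Lemmas 2 and 3 therefore give

$$|x_j|\le7+C(N/H_N)^{1/2}J^{1/\alpha}\le7+C(L_1J)^{1/\alpha},$$

where the powers $1/\alpha$ are read as giving 1 when $\alpha=\infty$. Moreover,

$$Ee^{L_1J/2}\le\exp(N\ell_1e^{L_1/2})=\exp(N\sqrt{e\ell_1})\to1.$$

Thus Assumption 2 holds with $K$ independent of $d$.

In this model $R-1=J-\sum_{s\le N}\ell_s$, and the subtracted sum tends to 0. That sum is at least $\pi/2$, because $2N>m(L_1)$. With probability at least $1-e^{-n\pi/2}$, some observation has $J\ge1$. So (2) fails unless $n\pi\to0$. ∎

### Proof of Theorem 5

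Translate the midpoint of the class means to the origin and divide all vectors by $\sqrt d$. Consider first the separable problem, which minimizes $\sum_iw_{y_i}/u_i$ over $\|\omega\|\le1$ and $b$, subject to all margins $u_i$ being positive.

*Continuity.* For a strictly separable configuration, feasible intercepts are bounded and the objective diverges as a margin tends to 0. A minimizer therefore exists. By scaling, it has $\|\omega\|=1$. Convexity of the objective and strict convexity of the ball make $\omega$ unique, and strict convexity in the margins makes $b$ unique. Compactness and uniqueness show that the solution depends continuously on the configuration.

The optimal $\omega$ lies in the span of the training points. The score of a new point and the angle are therefore functions of the joint Gram matrix $G$ of the training points, the new point and the mean difference. Representing these vectors by the columns of $G^{1/2}$ shows that both functions are continuous wherever the training points are strictly separable and the mean difference is nonzero.

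*The limiting configuration.* Inner products between distinct centered observations tend to 0 in mean square, as do their inner products with the mean difference. Indeed, each has second moment at most a constant times the larger of the two values of $\ell_1$.

Suppose that the squared radii of the centered training points approach $r_+$ in one class and $r_-$ in the other. The limiting training points are then

$$\pm\tfrac\mu2\mathbf e_0+\sqrt{r_\pm}\,\mathbf e_i,$$

with orthonormal $\mathbf e_0,\mathbf e_1,\dots$. A new point has the same form, with its own radius and its own basis vector. The training points are strictly separated by $\mathbf e_0$, even when $r_\pm=0$.

The remaining geometry is the calculation of Hall et al. (2005) and Qiao et al. (2008). By uniqueness and permutation symmetry, the margins take a common value $u_\pm$ in each class. Their sum is largest when $\omega$ is parallel to the difference $\Delta=O_+-O_-$ of the centroids. Minimizing $w_+n_+/u_++w_-n_-/u_-$ at this sum gives $u_+/u_-=q$. The angle is thus $\varphi(r_+,r_-)$. For a new positive point $\mathbf p$,

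$$(O_+-\mathbf p)^T\Delta=r_+/n_+,\qquad(\mathbf p-O_-)^T\Delta=\mu^2+r_-/n_-.$$

Its margin therefore has the sign of $g_+(r_+,r_-)$. Likewise, the margin of a new negative point has the sign of $g_-(r_+,r_-)$.

These margins do not depend on the radius of the new point. That radius is tight, so continuity applies uniformly on a compact set carrying all but an arbitrarily small probability. On the original scale the training margins are of order $\sqrt d$, and eventually exceed $C_0^{-1/2}$. Near the separable solution the two objectives then agree. By convexity, that solution is also the unique DWD solution.

*The two cases.* In part 1, Theorem 2 gives $(r_+,r_-)=(\sigma^2,\tau^2)$, which proves the claims.

In part 2, use the Poisson model for both classes. It has tails of type $T$ by the proof of Theorem 2. For any nonnegative integers $r_+$ and $r_-$, the event that all squared training radii take these values has a positive limiting probability. The preceding analysis applies conditionally on that event.

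The choice $r_+=r_-=0$ makes both $g_\pm$ positive and gives angle 0. A sufficiently large $r_+$ with $r_-=0$ makes $g_+$ negative and gives a positive angle. Interchanging the classes makes $g_-$ negative. Both error probabilities therefore stay away from 0 and 1, and the angle has no constant limit. ∎
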